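# How Often Does a Lazy Worker Upload? Threshold-Free Laws for Lazily Aggregated Quantized Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lazily aggregated quantized gradient method (LAQ), a worker stays silent while its gradient innovation is below a threshold. The known bounds on the number of uploads are inversely proportional to this threshold. We show that, over a wide range, the threshold drops out. For arbitrary smooth convex workers, we prove an upload bound whose leading term is threshold-free, and we give matching examples. For workers that share a quadratic loss up to affine terms, we find the exact small-stepsize law. Generically, the distance between uploads times the stepsize settles at $2/(L+\mu)$, the optimal stepsize of gradient descent, whatever the threshold. Finally, for a worker carrying $s$ times the average curvature, the leading term of the upload frequency is $\exp(-\Theta(1/s^2))$ in the worst case, where earlier bounds are linear in $s$.

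## 1 Introduction

Suppose that a server and $M$ workers minimize
$$f(\theta)=\sum_{m=1}^M f_m(\theta),\qquad \theta\in\mathbb R^p,$$
where only worker $m$ can evaluate $f_m$. In the LAQ method of Sun, Chen, Giannakis and Yang [1], the server holds a quantized and possibly outdated copy $Q_m^k$ of each local gradient, and it runs
$$\textbf{LAQ iteration}\qquad \theta^{k+1}=\theta^k-\alpha v^k,\qquad v^k=\sum_m Q_m^k. \tag{1}$$
Roughly, a worker refreshes its copy when the copy is wrong by more than $\gamma\|v^k\|/M$. We call $\gamma$ the threshold.

The reported savings are large. In the logistic regression test of [1], gradient descent (GD) makes 28200 uploads and LAQ makes 620, with the same stepsize. What determines this number?

One would expect that halving $\gamma$ doubles it. However, the staleness errors feed back into (1). They make the iterates oscillate in directions of high curvature, and the oscillation triggers further uploads. Its amplitude is proportional to $\gamma$, so its frequency need not depend on $\gamma$ at all. This paper turns that observation into theorems about the unmodified algorithm.

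### 1.1 Prior art

**Lazy aggregation.** The skipping rule originates in LAG [2]. Lemma 4 of [2] and Proposition 1 of [1] bound the uploads of worker $m$ through its smoothness constant $L_m$. At best, they guarantee an upload frequency of order $\alpha ML_m/\gamma$. Richtárik et al. [3] improve the convergence theory of lazy methods, and remark that the skipping frequency is hard to estimate. We know of no better bound for this rule. Accelerated and randomized methods need fewer uploads in the worst case [4, 5], but our subject is the behavior of the lazy rule itself.

**Asymptotics of gradient methods.** Akaike [6] studied steepest descent through the spectral weights of the gradient; see also [7]. The closest result to ours is due to Dai and Yang [8]. On a quadratic with Hessian $H$, their stepsize $\|g\|/\|Hg\|$ tends to $2/(L+\mu)$. This is the case $\gamma=1$ of the limiting map in Section 3.2. Shortened Dai–Yang steps are inserted periodically in [9], and [10] reaches the optimal stepsize by estimating $L$ and $\mu$. Normalized GD is known to settle into a two-cycle at the edge of stability [11].

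**Event-triggered control.** Relative thresholds are standard in control [12]. Asymptotic inter-event times have been described for planar systems with small thresholds [13]. For general linear systems they can be chaotic, and are studied through local criteria and computation [14].

### 1.2 Our contributions

Let $f$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$ and $\Lambda=\sum_mL_m$. All results assume sufficiently fine quantization.

1. **A threshold-free bound.** Up to the logarithm of the accuracy, convex workers make on average $O\big(\sqrt{\Lambda/\mu}\,(\sqrt\kappa+1/\gamma)\big)$ triggered uploads. The earlier bound is $O(\Lambda/(\gamma\mu))$. For $\gamma\ge\kappa^{-1/2}$ the improvement is a factor $\sqrt{\Lambda/L}/\gamma$. Both terms of the new bound are needed.
2. **An exact law.** Suppose the workers share a quadratic loss up to affine terms. For small $\alpha$, each round of uploads generically makes the progress of one optimally tuned GD step. This holds in every dimension, for thresholds from about $2/\kappa$ to about $2$, under a spectral condition stated in Theorem 2.
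3. **An exponential gain for light workers.** If a worker carries $s$ times the average curvature, the earlier frequency bound $\alpha Ls/\gamma$ improves to $\alpha L\,e^{-\Omega(1/s^2)}$, plus a term that depends only on the progress made. The exponent is optimal.

**Notation.** The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We write $g^k=\nabla f(\theta^k)$ and $\phi_k=\|g^k\|^2$. The local and total errors are $e_m^k=\nabla f_m(\theta^k)-Q_m^k$ and $e^k=g^k-v^k$.

## 2 LAQ and the errors it creates

### 2.1 Quantization and selection

The quantizer $\mathcal Q$ of [1] rounds each entry of $x$ to the nearest of $2^b$ equally spaced points in $[-\|x\|_\infty,\|x\|_\infty]$. It is positively homogeneous, and
$$\|x-\mathcal Q(x)\|\le\rho\|x\|,\qquad \rho:=\sqrt p/(2^b-1).$$
The value $\rho=0$ stands for exact messages, as in LAG.

At iteration $k\ge1$, worker $m$ forms the innovation $x_m^k=\nabla f_m(\theta^k)-Q_m^{k-1}$ and its quantization error $q_m^k=x_m^k-\mathcal Q(x_m^k)$. Let $\hat q_m^k$ be the quantization error of its previous upload. The worker skips if that upload is fewer than $T$ iterations old and
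$$\|\mathcal Q(x_m^k)\|^2\le r_k^2+3\|q_m^k\|^2+3\|\hat q_m^k\|^2,\qquad r_k^2:=\frac1{M^2}\sum_{d=1}^D\xi_d\|v^{k-d}\|^2. \tag{2}$$
In that case $Q_m^k=Q_m^{k-1}$. Otherwise it uploads, and $Q_m^k=Q_m^{k-1}+\mathcal Q(x_m^k)$.

This is the criterion of [1], with weights $\xi_d\ge0$ and clock $T=\bar t+2$. The threshold is $\gamma:=(\sum_d\xi_d)^{1/2}>0$. We start with an exact upload $Q_m^0=\nabla f_m(\theta^0)$ and set $v^k=v^0$ for $k<0$.

A *gap* of worker $m$ is an interval $[j,k]$ between two of its consecutive uploads. The gap is *triggered* if $k-j<T$.

### 2.2 Errors and dissipation

**Assumption 1.** Each $\nabla f_m$ is $L_m$-Lipschitz, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

Assume $g^0\neq0$ and fix $\epsilon\in(0,1)$. Let $K$ be the first iteration with $\|g^K\|\le\epsilon\|g^0\|$, and put $\ell=\log(2/\epsilon)$. Let $N_m$ count the uploads of worker $m$ in iterations $1,\dots,K$. Our upper bounds use the conditions
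$$\gamma\le\frac1{20},\qquad \alpha LD\le\frac1{20},\qquad \rho\le\frac{\omega}{30}\cdot\frac{\gamma}{\gamma+\alpha M\max_mL_m}, \tag{3}$$
where $\omega:=\max\{e^{-2\alpha LT},\ \epsilon/(2\sqrt\kappa)\}$. The last condition asks for logarithmically many bits per coordinate.

**Lemma 1.** *Under Assumptions 1–2 and (3), we have $K\le1+(\alpha\mu)^{-1}\log(\kappa/\epsilon^2)$ and $\log(\phi_0/\phi_K)\le2\ell$. For all $k\le K$,*
$$\|e_m^k\|\le2\gamma\|g^k\|/M,\qquad \|e^k\|\le2\gamma\|g^k\|. \tag{4}$$
*Every triggered gap $[j,k]$ of worker $m$ with $k\le K$ satisfies*
$$\|\nabla f_m(\theta^k)-\nabla f_m(\theta^j)\|\ge\gamma\|g^k\|/(2M). \tag{5}$$

The next lemma limits how much motion of the gradient these errors can sustain.

**Lemma 2.** *Let $f$ be convex and $L$-smooth, and let $\alpha L\le1/2$. Put $A_k=-\langle g^{k+1}-g^k,v^k\rangle$. Then*
$$\|g^{k+1}-g^k\|^2\le\alpha LA_k,\qquad \phi_{k+1}+A_k\le\phi_k+2\alpha L\|e^k\|^2. \tag{6}$$

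All proofs are in the supplementary materials.

## 3 Communication analysis

### 3.1 Arbitrary convex workers

By (4) and (6), the errors can move the gradient at an average relative speed of order $\gamma\alpha L$. By (5), the motion needed for an upload is also proportional to $\gamma$. The two factors cancel.

**Theorem 1.** *Under Assumptions 1–2 and (3), if every $f_m$ is convex, then*
$$\frac1M\sum_mN_m\le\frac KT+15\,\alpha K\sqrt{L\Lambda}+\frac8\gamma\sqrt{\alpha K\Lambda\ell}. \tag{7}$$

By Lemma 1, the last two terms together are $O\big(\sqrt{\Lambda/\mu}\,(\sqrt\kappa+1/\gamma)\log(2\kappa/\epsilon)\big)$. Lowering $\gamma$ from $1/20$ to $\kappa^{-1/2}$ changes this guarantee by only a constant factor.

### 3.2 Workers with equal curvature

Suppose that each $f_m-f/M$ is affine and that $f$ is quadratic. Least squares with a common design and different labels is an example. Let the Hessian $H$ of $f$ have distinct eigenvalues $\mu=\lambda_1<\dots<\lambda_I=L$, with $I\ge2$.

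All workers then upload together. As $\alpha,\rho\to0$, the held gradient evolves from one upload to the next by
$$F(v)=v-tHv,\qquad t=\gamma\|v\|/\|Hv\|. \tag{8}$$
Let $w_i$ be the fraction of $\|v\|^2$ in the $i$-th eigenspace. Put
$$a=\sum_iw_i\lambda_i,\qquad \sigma=\Big(\sum_iw_i\lambda_i^2\Big)^{1/2}.$$
Then $t=\gamma/\sigma$, and (8) acts on the weights by
$$w_i^+=w_i(1-t\lambda_i)^2/R^2,\qquad R^2:=\frac{\|F(v)\|^2}{\|v\|^2}=1+\gamma^2-2\gamma a/\sigma. \tag{9}$$
Our Lyapunov function for this map is $\Psi(w):=\gamma\sigma-a$.

**Lemma 3.** *If $R>0$, then $\Psi(w^+)\ge\Psi(w)$. Equality holds at only finitely many $w$. Each of them is a fixed point of (9), or is supported on two eigenvalues and has $\Psi(w)=0$.*

In the range of thresholds below, the maximizer of $\Psi$ depends on $\gamma$, but its stepsize $t$ does not.

**Theorem 2.** *In this setting, fix $D$ and $\{\xi_d\}$ with*
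$$\frac2{\kappa+1}<\gamma<\frac{2\kappa}{\kappa+1}.$$
*If $2\sqrt\kappa/(\kappa+1)\le\gamma<1$, assume also that some eigenvalue $\lambda$ of $H$ satisfies*
$$\gamma^2(\lambda-\mu)(L-\lambda)>2(1-\gamma^2)\mu L. \tag{10}$$
*For almost every direction of $g^0$ and every $\eta>0$, there are $\delta>0$ and $J$ with the following property. If $\alpha\le\delta$, $\rho\le\delta$ and $T\ge3/(\alpha\mu)$, then the upload times $k_0<k_1<\cdots$ of LAQ satisfy, for all $j\ge J$,*
$$\Big|\alpha(k_{j+1}-k_j)-\frac2{L+\mu}\Big|\le\eta,\qquad \Big|\frac{\|g^{k_{j+1}}\|}{\|g^{k_j}\|}-\frac{\kappa-1}{\kappa+1}\Big|\le\eta.$$
*The same holds for a strongly convex $C^2$ function $f$ if, in addition, $\|g^0\|\le\delta$. In that case $H$ is the Hessian at the minimizer, and $\mu,L$ are its extreme eigenvalues.*

Thus the rule finds the optimal constant stepsize without knowing $L$ or $\mu$. Compared with GD at stepsize $\alpha$, it saves a factor of about $2/(\alpha(L+\mu))$. Compared with optimally tuned GD, it asymptotically saves nothing and loses nothing. Fine quantization does not change this count.

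Condition (10) excludes one exceptional two-cycle of (9). For $\gamma^2=0.8$, the value used in the tests of [1], any eigenvalue in $[3\mu,L/2]$ satisfies it.

### 3.3 Workers with a small share

We say that worker $m$ has *share* at most $s$ if
$$\|\nabla f_m(\theta)-\nabla f_m(\theta')\|\le\frac sM\|\nabla f(\theta)-\nabla f(\theta')\|\qquad\text{for all }\theta,\theta'. \tag{11}$$
The workers of Theorem 2 have share $1$. A comparison of this kind is used in the supplement of [1]. It does not follow from convexity, so we assume it explicitly.

If $s\le\gamma/8$, then (5) already forces $\|g^k\|$ to fall by a factor $3$ over every triggered gap. For $s\ge\gamma$, a small change in the direction of the gradient can trigger an upload, and we have to count such changes. The following lemma is the tool.

**Lemma 4.** *Let $f$ be convex and $L$-smooth, let $\alpha L\le1/2$, and suppose $\|e^i\|\le E$ for $j\le i<n$. Then*
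$$\sum_{i=j+1}^n\Big(\tfrac14\|g^i-g^j\|^2+\phi_i\Big)\le(n-j)(\phi_j+4E^2). \tag{12}$$
*If moreover $n-j\le2Wn_0$, where $n_0=\lceil1/(\alpha L)\rceil$ and $W\ge1$, then*
$$\phi_n\le\phi_j+4E^2\big(2+\log(2W)\big). \tag{13}$$

**Theorem 3.** *There are absolute constants $c_0,C>0$ such that the following holds under Assumptions 1–2 and (3). Let worker $m$ have share at most $s$, where $s\ge\gamma$. For every $W\ge2$ with $s^2\log W\le c_0$,*
$$N_m\le\frac KT+C\log W\Big(\frac{\alpha LK}W+\frac{s^2}{\gamma^2}\,\ell\Big). \tag{14}$$
*The local losses need not be convex.*

For small $s$, the choice $W=e^{c_0/s^2}$ gives the frequency $\alpha L\,e^{-\Omega(1/s^2)}$ announced above. If $\kappa\ge2$, $s^2\le c_0/\log\kappa$ and $T\ge1/(\alpha\mu)$, then $W=\kappa$ gives
$$N_m=O\big((s/\gamma)^2\log\kappa\,\log(\kappa/\epsilon)\big).$$
The bounds of [1, 2] give order $(s/\gamma)\,\kappa\log(\kappa/\epsilon)$ for the same worker.

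## 4 Matching examples and conclusions

The following examples use exact messages, $D=1$, $\epsilon=1/2$ and $T>K$.

**Proposition 1.** *There are problems and stepsizes satisfying Assumptions 1–2 and (3), with $\kappa$ arbitrarily large, such that the following hold.*

*(a) For any fixed $\gamma\le1/20$, the losses are convex and $M^{-1}\sum_mN_m\ge c_\gamma\,\alpha K\sqrt{L\Lambda}$. Here $c_\gamma>0$ depends only on $\gamma$, and $\Lambda/L$ can have any order between $1$ and $M$.*

*(b) For any $\gamma\le1/20$, the losses are convex, $\Lambda\le2L$, $\alpha K=\Theta(1/\mu)$, and $N_m+1\ge\sqrt\kappa/(10\gamma)$ for all $m$.*

*(c) For any $s\le1$ and all sufficiently small $\gamma$, a worker of share $s$ makes at least $e^{-C'/s^2}\alpha LK$ uploads, where $C'$ is an absolute constant.*

Parts (a) and (b) match the last two terms of (7). Part (c) matches the exponent in Theorem 3. It uses nonconvex local losses, which that theorem allows.

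In summary, the threshold affects the worst-case order of the upload count only when it is very small. Otherwise the count is governed by the curvature and by how it is divided among the workers.

The results have two main limits. Theorem 2 is asymptotic and needs the workers to upload together, so we have no exact law for unequal Hessians. Also, none of the theorems covers $2^b\ll\sqrt p$, which is the regime of the logistic regression test in [1].

---

# Supplementary materials

We use the standard inequalities for a convex $L$-smooth function [15, Theorem 2.1.5]. With $\Delta=\nabla f(x)-\nabla f(y)$, they read
$$\|\Delta\|^2\le L\langle\Delta,x-y\rangle,\qquad f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\|\Delta\|^2/(2L). \tag{15}$$

## A Proof of Lemma 1

Put $u_k=\gamma\|g^k\|/M$. We show by induction on $k\le K$ that $\|e_m^k\|\le2u_k$, and that $\|e_m^k\|\le\omega u_k/10$ when $m$ uploads at $k$. Both claims hold at $k=0$.

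Assume them for all $i<k$. Then $\|e^i\|\le\|g^i\|/10$, so
$$0.9\|g^i\|\le\|v^i\|\le1.1\|g^i\|,\qquad \|g^{i+1}-g^i\|\le1.1\alpha L\|g^i\|.$$
Since $\alpha LD\le1/20$, the gradient norm changes by a factor in $[0.945,1.057]$ over at most $D$ steps. Hence $0.85u_k\le r_k\le1.2u_k$.

Smoothness gives $f(\theta^{i+1})\le f(\theta^i)-\alpha\phi_i/2$. With strong convexity this yields
$$\phi_i\le\kappa(1-\alpha\mu)^i\phi_0\qquad(i\le k). \tag{16}$$
Also $\|g^k\|\ge0.945\|g^{k-1}\|\ge\epsilon\|g^0\|/2$, because $k\le K$.

Let $j\ge k-T$ be the previous upload time of worker $m$. The one-step bound gives $\|g^k\|\ge e^{-2\alpha LT}\|g^j\|$, and (16) gives $\|g^k\|\ge\epsilon\|g^j\|/(2\sqrt\kappa)$. Thus $\omega u_j\le u_k$, and so $\|\hat q_m^k\|\le u_k/10$. Next,
$$\|x_m^k\|\le2u_{k-1}+1.1\alpha L_m\|g^{k-1}\|\le3u_k(1+\alpha ML_m/\gamma),$$
so (3) gives $\|q_m^k\|\le\omega u_k/10$.

If the worker uploads, then $e_m^k=q_m^k$. If it skips, then (2) gives
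$$\|e_m^k\|=\|x_m^k\|\le(1.2+\sqrt6/10+0.1)u_k\le2u_k.$$
This completes the induction and proves (4). The bounds on $K$ and $\phi_K$ follow from (16) and the line after it.

At the end of a triggered gap, $\|\mathcal Q(x_m^k)\|>r_k$. Therefore
$$\nabla f_m(\theta^k)-\nabla f_m(\theta^j)=\mathcal Q(x_m^k)+q_m^k-\hat q_m^k$$
has norm at least $0.65u_k$, which proves (5). ∎

## B Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Put $\Delta^k=g^{k+1}-g^k$. The first claim is (15). For the second,
$$\phi_{k+1}-\phi_k=2\langle v^k+e^k,\Delta^k\rangle+\|\Delta^k\|^2\le-\tfrac32A_k+2\|e^k\|\sqrt{\alpha LA_k}.$$
The last term is at most $A_k/2+2\alpha L\|e^k\|^2$. ∎

**Theorem 1.** Divide the second inequality of (6) by $\phi_k$. Using (4) and $1-x\le-\log x$, we get
$$\sum_{k<K}A_k/\phi_k\le2\ell+8\gamma^2\alpha LK.$$
Put $\Delta_m^k=\nabla f_m(\theta^{k+1})-\nabla f_m(\theta^k)$. Applying (15) to $f_m$ gives $\|\Delta_m^k\|^2\le-\alpha L_m\langle\Delta_m^k,v^k\rangle$. By Cauchy–Schwarz, $\sum_m\|\Delta_m^k\|\le\sqrt{\alpha\Lambda A_k}$, and then
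$$V:=\sum_{k<K}\sum_m\frac{\|\Delta_m^k\|}{\|g^k\|}\le\sqrt{\alpha\Lambda K(2\ell+8\gamma^2\alpha LK)}.$$

A triggered gap $[j,k]$ of worker $m$ is of one of two kinds.

- Suppose $\|g^i\|\le2\|g^k\|$ throughout the gap. Then (5) gives $\sum_{i=j}^{k-1}\|\Delta_m^i\|/\|g^i\|\ge\gamma/(4M)$. All workers together have at most $4MV/\gamma$ such gaps.
- Otherwise the gradient norm halves within the gap. Since $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$, we get $\sum_{i=j}^{k-1}\|\Delta^i\|/\|g^i\|\ge1/2$. Each worker has at most $2V$ such gaps.

Each worker also has at most $K/T$ gaps that are not triggered. Hence $M^{-1}\sum_mN_m\le K/T+5V/\gamma$, which implies (7). ∎

## C Proof of Lemma 3

Let $u=v/\|v\|$, and define the unit vector $u^+$ by $Ru^+=u-tHu$. Put $\beta=\|(H-a)u\|$. Then
$$\sigma^2=a^2+\beta^2,\qquad R^2=(1-ta)^2+t^2\beta^2.$$
A superscript $+$ marks the same quantities at $u^+$.

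We have $\langle u,u^+\rangle=(1-ta)/R$, so the part of $u$ orthogonal to $u^+$ has norm $t\beta/R$. The vector $(H-a^+)u^+$ is orthogonal to $u^+$ and has norm $\beta^+$. Since $H$ is symmetric,
$$R=\langle u^+-tHu^+,u\rangle\le\frac{(1-ta^+)(1-ta)+t^2\beta\beta^+}{R}. \tag{17}$$
Multiply by $R$, expand and divide by $t$. This gives
$$t\sigma^2-a\le t(aa^++\beta\beta^+)-a^+\le t\sigma\sigma^+-a^+. \tag{18}$$
Since $t\sigma=\gamma$, this says $\Psi(w)\le\Psi(w^+)$.

Now suppose equality holds. If $\beta=0$, then $w$ is a vertex of the simplex and is fixed. Let $\beta>0$. Equality in (17) puts $Hu^+$ in the plane spanned by $u$ and $u^+$. That plane also contains $Hu$, so it is invariant under $H$. Hence $w$ is supported on two eigenvalues $\lambda,\lambda'$.

Equality in (18) makes $(a^+,\beta^+)$ a positive multiple of $(a,\beta)$. If $\Psi(w)\ne0$, the multiple is $1$. Then $a^+=a$, and so $w^+=w$. This forces $t=2/(\lambda+\lambda')$, which determines $w$.

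Finally, $\Psi$ is strictly concave on each edge of the simplex, so it has at most two zeros there. ∎

## D Proof of Theorem 2

Put $t_*=2/(L+\mu)$ and $R_*=(\kappa-1)/(\kappa+1)$. The range of $\gamma$ says that $\mu<\gamma/t_*<L$. Hence there is a unique $w^*$ supported on $\{\mu,L\}$ with $t=t_*$. It is fixed by (9) and has $R=R_*$.

**1) Generic weights do not vanish.** Let $\gamma\ne1$. Then $R\ge|1-\gamma|$, and $F$ is a real-analytic self-map of the connected set $\mathbb R^p\setminus\{0\}$.

A positive weight $w_i$ becomes zero at step $j$ only if $\sigma(F^j(v))=\gamma\lambda_i$. This analytic equation in $v$ does not hold identically. It fails at an eigenvector for $L$ if $\gamma<1$, and at an eigenvector for $\mu$ if $\gamma>1$. So its solution set is null, and for almost every $v$ all weights stay positive forever.

Let $\gamma=1$ and let all initial weights be positive. Then $R^2=2\Psi/\sigma$ stays bounded away from zero by Lemma 3. The two extreme weights stay positive because $\mu<\sigma<L$.

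**2) The weights converge to $w^*$.** By Lemma 3, $\Psi$ is constant on the limit set of the orbit. That set is invariant, so it consists of equality points and is finite. A finite limit set of a continuous map on a compact set is a periodic orbit. Supports cannot grow under (9). So this orbit is a fixed point, or a two-cycle on one edge with $\Psi=0$.

Suppose it is a fixed point, with values $t$ and $R$. Then $|1-t\lambda_i|=R$ on its support. Also $|1-t\mu|\le R$ and $|1-tL|\le R$, since otherwise a positive weight would grow without bound. Therefore the support lies in $\{\mu,L\}$.

If the support is $\{\mu\}$, then $t=\gamma/\mu>t_*$, so $|1-tL|>R$. If it is $\{L\}$, then $t=\gamma/L<t_*$, so $|1-t\mu|>R$. Both are impossible, so the fixed point is $w^*$.

Suppose instead that it is a two-cycle, with steps $t,t'$. Since $\Psi=0$, we have $\gamma=a/\sigma<1$. From $(L+\mu)a\ge\sigma^2+\mu L$ we get $\gamma\ge2\sqrt\kappa/(\kappa+1)$. So (10) is in force.

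At both points of the cycle $R^2=1-\gamma^2$, and the reciprocal step $\sigma^2/a$ lies strictly between the two eigenvalues of the support. Hence the convex quadratic $P(\lambda)=(1-t\lambda)(1-t'\lambda)$ equals $1-\gamma^2$ on the support. All weights along our orbit are positive and bounded, so $|P|\le1-\gamma^2$ on the whole spectrum. The support must therefore be $\{\mu,L\}$. Using $P(0)=1$, we find
$$P(\lambda)=1-\gamma^2-\gamma^2(\lambda-\mu)(L-\lambda)/(\mu L).$$
By (10), $P<-(1-\gamma^2)$ at some eigenvalue. This is a contradiction.

**3) A trapping region.** Since $\gamma\sigma\le\gamma^2/(2t_*)+t_*\sigma^2/2$,
$$2t_*\Psi(w)\le\gamma^2-1+\sum_iw_i(1-t_*\lambda_i)^2\le\gamma^2-1+R_*^2.$$
Equality holds throughout exactly at $w^*$. So the sets $U=\{\Psi\ge\Psi(w^*)-\eta'\}$ shrink to $w^*$ as $\eta'\downarrow0$.

We may assume $\eta<\min\{R_*,1-R_*\}$. Choose $\eta'>0$ so that $|t-t_*|\le\eta/2$ and $|R-R_*|\le\eta/2$ on $U$, and so that $w^*$ is the only equality point of Lemma 3 in $U$. Then (9) maps $U$ to a compact subset of its interior, relative to the simplex. Hence $U$ stays invariant under all sufficiently small perturbations of each step. By part 2, the exact orbit is in the interior of $U$ after some number $J$ of steps.

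**4) LAQ is a small perturbation of (8).** All workers have the innovation $(g^k-v^{k-1})/M$. By homogeneity of $\mathcal Q$ and of (2), we may take $M=1$.

Fix a compact neighborhood of $U$ and of the exact orbit on which $R>0$. Below, $o(1)$ refers to $\delta\to0$ and is uniform for weights in this neighborhood. Consider an upload at time $k$, after which the server holds $v$. Suppose that
$$\|e^k\|\le\sqrt\delta\,\|v\|,\qquad \|v^i\|\ge\|v\|/4\quad(k-D\le i\le k). \tag{19}$$
This holds at $k=0$.

Until the next upload, and while $\alpha n\le3/\mu$, the innovation $n$ iterations later is $-\alpha nHv+o(1)\|v\|$. For $n\le D$ it has norm $o(1)\|v\|$, whereas $r_{k+n}\ge\gamma\|v\|/4$, so the worker skips. For $n>D$ we have $r_{k+n}=\gamma\|v\|$, and (2) reads
$$\alpha^2n^2\|Hv\|^2\le(\gamma^2+o(1))\|v\|^2.$$
So the next upload occurs at $\alpha n=t+o(1)$. This is before the clock expires, since $t<2/\mu$. The new held gradient is $F(v)+o(1)\|v\|$, and its error is $O(\delta)\|v\|$. As $R$ is bounded below and $R\le1+\gamma<3$, condition (19) holds again.

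For small $\delta$, continuity puts the weights of LAQ in $U$ after $J$ uploads, and part 3 keeps them there. Since $g^{k_j}=v^{k_j}+o(1)\|v^{k_j}\|$, both estimates follow.

For a $C^2$ function, the same expansion of the innovation holds whenever $\|v\|\le4^J\delta$, by strong convexity and continuity of the Hessian. That bound holds for the first $J$ uploads. It persists afterwards because $\|v\|$ decreases while the weights are in $U$. ∎

## E Proof of Lemma 4

Put $a_i=g^i-g^j$ and
$$B_i=f(\theta^i)-f(\theta^j)-\langle g^j,\theta^i-\theta^j\rangle\ge0.$$
We have $v^i=a_i+g^j-e^i$. By (15) and $\alpha L\le1/2$,
$$\begin{aligned}\tfrac2\alpha(B_{i+1}-B_i)&\le-2\langle a_{i+1},v^i\rangle-2\|a_{i+1}-a_i\|^2\\&=\phi_j-\phi_{i+1}-\|a_i\|^2-\|a_{i+1}-a_i\|^2+2\langle a_{i+1},e^i\rangle\\&\le\phi_j-\phi_{i+1}-\tfrac14\|a_{i+1}\|^2+4E^2.\end{aligned}$$
The last step uses $\|a_i\|^2+\|a_{i+1}-a_i\|^2\ge\frac12\|a_{i+1}\|^2$ and Young's inequality. Summing over $i$, with $B_j=0\le B_n$, gives (12).

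If $n-j\le n_0$, then (6) and $\alpha Ln_0\le2$ give $\phi_n\le\phi_j+4E^2$, which implies (13).

Otherwise we use the suffix-averaging device of Shamir and Zhang [16]. Let $S_d$ be the mean of $\phi_{n-d+1},\dots,\phi_n$. Applying (12) on $[n-d,n]$ gives $S_d\le\phi_{n-d}+4E^2$. Since $(d+1)S_{d+1}=dS_d+\phi_{n-d}$, it follows that
$$S_d\le S_{d+1}+4E^2/(d+1).$$
The short case gives $\phi_n\le S_{n_0}+4E^2$. Now sum the last display over $n_0\le d<n-j$, and use $S_{n-j}\le\phi_j+4E^2$. This proves (13). ∎

## F Proof of Theorem 3

Put $\beta=\gamma/(3s)\le1/3$ and $\nu=32\gamma^2(2+\log(2W))$. For $W\ge2$ we have $2+\log(2W)\le5\log W$. So the choice $c_0=1/144000$ gives $\nu\le\beta^2/100$.

**1) The gradient norm barely increases.** We claim that
$$\phi_n\le(1+\nu)\phi_j\qquad\text{for }j\le n\le\min\{K,\ j+2Wn_0\}. \tag{20}$$
Suppose this holds before $n$. Then (4) allows $E^2=8\gamma^2\phi_j$ in Lemma 4, and (13) gives it at $n$. We keep this value of $E$ below, and note that $4E^2\le\nu\phi_j$.

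**2) Each short gap forces a decrease.** By (5) and (11), a triggered gap $[j,k]$ has $\|g^k-g^j\|\ge\gamma\|g^k\|/(2s)$. Since $s\ge\gamma$, the triangle inequality gives
$$\|g^k-g^j\|^2\ge\beta^2\phi_j.$$
At most $\alpha LK/W$ gaps are longer than $Wn_0$. Call the other triggered gaps *short*. For a short gap we seek a *witness* $l>j$ with
$$\phi_l\le(1-\beta^2/40)\phi_j. \tag{21}$$

If $k-j\le n_0$, then (6) and Cauchy–Schwarz give $\|g^k-g^j\|^2\le2(\phi_j-\phi_k+4E^2)$. So $l=k$ is a witness.

Suppose $k-j>n_0$ and $n:=2k-j\le K$. Let $l$ minimize $\phi_i$ over $j<i\le n$. Average the inequality
$$\|g^k-g^j\|^2\le\tfrac32\|g^i-g^j\|^2+3\|g^i-g^k\|^2$$
over $k<i\le n$. Applying (12) on $[j,n]$ and on $[k,n]$, and then (20), gives
$$\beta^2\phi_j\le12(\phi_j-\phi_l+4E^2)+12(\phi_k-\phi_l+4E^2)\le24(\phi_j-\phi_l)+36\nu\phi_j.$$
This implies (21).

**3) Few gaps reach the same time.** Fix $l$, and consider the short gaps with $k-j>n_0$ and $k<l\le2k-j$. Each of them has
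$$n_0<l-j\le2Wn_0,\qquad l-k\le(l-j)/2.$$
The distance $l-j$ thus at least halves from one such gap to the next. So there are at most $2+\log_2W$ of them. Taking $l=K+1$ shows that at most this many short gaps received no witness.

Among the gaps with a witness, select one whose witness $l$ is earliest. Delete all remaining gaps that start before $l$, and repeat. At most one deleted gap has $j<l\le k$, and the others are of the kind just counted. So each selection deletes at most $3+\log_2W$ gaps.

Let $P$ be the number of selections. The selected intervals $[j,l]$ have disjoint interiors, and $\log\phi$ falls by at least $\beta^2/40$ on each. The rest of $[0,K]$ consists of at most $P+1$ intervals. By (20), $\log\phi$ rises on them by at most $\nu(P+1+\alpha LK/W)$ in total. Lemma 1 now gives
$$P\beta^2/40\le2\ell+\nu(P+1+\alpha LK/W),$$
and hence $P\le134\,\ell/\beta^2+1+\alpha LK/W$. Altogether,
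$$N_m\le K/T+\alpha LK/W+(P+1)(3+\log_2W).$$
Since $\ell/\beta^2\ge1$, this proves (14). ∎

## G Proof of Proposition 1

By (4), if worker $m$ holds the same value at times $j$ and $k$, then
$$\|\nabla f_m(\theta^k)-\nabla f_m(\theta^j)\|\le2\gamma(\|g^j\|+\|g^k\|)/M. \tag{22}$$

**(a)** Let $4$ divide $M$, and write $\theta=(y,z,u)$ with $u\in\mathbb R^{M/4}$. Half of the workers hold $(\mu y^2+z^2)/M$. The others form pairs, and pair $i$ holds
$$\tfrac12\big(\eta z/\sqrt M\pm\sqrt\beta\,u_i\big)^2,\qquad \mu\le1/M\le\beta\le1/2,\quad \eta\le1.$$
Then $L=1+\eta^2/2$ and $\Lambda=L+M\beta/2$. Let $a_*>0$ solve $2a=\frac\gamma2\sqrt{1+a^2}$, and start at $y=1/\mu$, $z=a_*$, $u=0$.

The two members of a pair upload together, so $u$ stays zero. While $|z|\le1$, the pairs add only $O(\eta^2)$ to $v^k$. The workers in the first half also upload together. Let $a=|z|/(\mu y)$ at one of their uploads. For $a$ near $a_*$, rule (2) gives at their next upload
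$$a^+=\tfrac\gamma2\sqrt{1+a^2}-a+o(1),$$
and $z$ has changed sign. Here $o(1)\to0$ as $\alpha,\mu,\eta\to0$, uniformly in $M$ and $\beta$.

The unperturbed map has slope in $(-1,0)$ near its fixed point $a_*$. So $a$ stays near $a_*$ once $\alpha,\mu,\eta$ are below a constant depending on $\gamma$. Fix such an $\eta$. Each gap of the first half then lasts at most $3/\alpha$ iterations. During it, $z$ moves by at least $\gamma/5$, in steps of at most $\alpha\gamma$.

By (22), a paired worker stays silent over a displacement in $z$ of at most $8\gamma/(\eta\sqrt{M\beta})$. If $\alpha\le(M\beta)^{-1/2}$, it therefore uploads at least $\eta\sqrt{M\beta}/45-1$ times per such gap. Adding the uploads of the first half proves the claim.

**(b)** Let $M$ be even, and give the two halves of the workers the losses $(\sqrt\mu\,y\pm\sqrt L\,z)^2/(2M)$. Then $f=(\mu y^2+Lz^2)/2$ and $\Lambda=L+\mu$. Start at $y=1/\mu$, $z=0$. By symmetry, $z$ stays zero.

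By (4), each step reduces $\|g^k\|=\mu y^k$ by a fraction between $0.9\alpha\mu$ and $1.1\alpha\mu$. So $\alpha K=\Theta(1/\mu)$. By (22), the decrease from one upload to the next is at most $4\gamma/\sqrt\kappa+1.1\alpha\mu$. The total decrease is at least $1/2$, so the claim holds for small $\alpha$.

**(c)** We excite dyadic frequencies in turn, as in standard examples for the failure of maximal regularity in the supremum norm (cf. [17]). Let $\alpha=1/20$, $L=1$, $\theta=(y,z)\in\mathbb R\times\mathbb R^n$ and $\theta^0=0$. Take $n$ large, $\mu\le2^{-n}$, $\gamma\le2^{-n-3}$, and
$$f=\frac\mu2(y-1/\mu)^2+\frac12\sum_{i=1}^n2^{-i}z_i^2.$$

Put $P=2^{n+5}$. Choose a smooth map $\chi:\mathbb R\to\mathbb R^n$ with $\|\chi\|\le1$, $\|\chi'\|=O(1)$ and $\chi(y+P)=-\chi(y)$. On $[0,P]$, let it have nonnegative entries and vanish near the endpoints. Let it equal the $i$-th unit vector when $P-y\in[2^i,1.5\cdot2^i]$.

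Let $\zeta$ be a smooth compactly supported map that equals the identity on the unit ball, with $\|\zeta\|$ and $\|D\zeta\|$ both $O(1)$. Put
$$h=c_1\gamma\langle\chi(y),\zeta(z)\rangle/M,$$
where the absolute constant $c_1>0$ ensures $\|\nabla h\|\le\gamma/(4M)$. The local losses are
$$f_1=\tfrac sMf,\qquad f_2=\big(1-\tfrac sM\big)f-(M-2)h,\qquad f_3=\dots=f_M=h.$$

Workers $3,\dots,M$ hold zero and never upload again, because $r_k\ge0.45\gamma/M$. The $z_i$-component of the gradient obeys
$$g_i^{k+1}=(1-\alpha2^{-i})g_i^k+\alpha2^{-i}e_i^k. \tag{23}$$
By (4) and induction, $\|g^k\|\le2$, $|g_i^k|\le4\gamma$ and $\|z^k\|\le1$, and $y$ advances by between $\alpha/3$ and $2\alpha$ per step. Consequently,
$$\big|e_i^k-c_1\gamma(1-2/M)\chi_i(y^k)\big|\le8\gamma/M.$$

Consider the first time $k$ with $y^k\ge JP$, for an integer $J\ge1$. By (23), $g_i^k$ is a weighted sum of past values of $e_i$, with nonnegative weights of total at most $1$. The iterations with $JP-y\in[2^i,1.5\cdot2^i]$ carry weight at least $e^{-5}/4$. Those with $y<(J-1)P$ carry weight at most $e^{-15}$. On all the others, $(-1)^{J-1}\chi_i\ge0$.

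If $M$ is a large absolute constant, it follows that $(-1)^{J-1}g_i^k\ge c_2\gamma$ for every $i$, with $c_2>0$ absolute. So the gradient changes by at least $2c_2\gamma\sqrt n$ between consecutive such times.

Take $n=\lceil17/(c_2s)^2\rceil$. Then (22) forces worker 1 to upload between any two consecutive such times. Hence $N_1\ge\alpha K/(3P)-2$. Since $K\to\infty$ as $\mu\to0$, and $P=e^{O(1/s^2)}$, the claim follows. ∎
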